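\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\bm 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\sC}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\btau}{{\bm\tau}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{The Exact Rate in the Sequential Central Limit Theorem\\ for Context-Adaptive Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold rule can be aligned with the label distribution given a context $Z$ by estimating its threshold in sliding windows. Uniform inference on that threshold rests on a sequential functional central limit theorem of Steland (2026), which comes without a rate. We determine the rate. The largest error of the Gaussian approximation, over all bands in time, location and bandwidth, is of exact order $n^{-1/2}\log n$, unless all local label probabilities equal $1/2$, in which case the upper bound still holds. Under mild conditions on the labels this is true for every law of a real context, and for Euclidean windows in any dimension under a regular design. For an arbitrary law and any Vapnik--Chervonenkis class of windows the error is $O(n^{-1/2}\log^{7/2}n)$. The upper bounds carry over to the coverage error of confidence bands with simulated critical values. They are proved without coupling and improve on what the known couplings give, by a power of $n$ for a multivariate context.
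\end{abstract}

\noindent\textbf{Keywords:} Berry--Esseen bound; confidence band; empirical process; monitoring; threshold adaptation

\section{Introduction}

Many monitoring and classification procedures raise an alarm when a standardized score $U$ exceeds a threshold. If a covariate $Z$ describes the context, one may ask that alarms occur in each context as often as the true label $Y=1$ does. When $U$ is independent of $Z$ and has distribution function $\Psi$, the threshold $\Psi^{-1}(1-P(Y=1|Z=z))$ achieves this.

\citet{Steland2026} estimates this threshold from the label frequency in a window of fixed radius $h$ around $z$. His main result, Theorem~3.4 there, states that the estimation error, as a process in $z$ and in the fraction $t$ of the sample used, converges weakly to a Gaussian process. Confidence bands and tests are then calibrated by the probability that the limit stays between two boundaries. How well they keep their level depends on the error in that probability, about which weak convergence says nothing.

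In this paper we determine the order of that error, uniformly over all boundaries. We prove an upper bound $Cn^{-1/2}\log n$ and a matching lower bound. The upper bound holds simultaneously over a range of bandwidths and for a context of any dimension. With a larger power of the logarithm it holds for every design distribution. Both upper bounds remain valid when the covariance of the limit is estimated.

Earlier work offers two routes to such bounds. The first is strong approximation. For real $Z$, the Kiefer process approximation of \citet{KMT}, see also \citet{CLB}, gives $n^{-1/2}\log^2n$; at a single time their Brownian bridge approximation gives $n^{-1/2}\log n$. For Euclidean balls in $\R^d$, $d\ge2$, the coupling rate is $n^{-1/(2d)}$ up to logarithms \citep{Massart}, and \citet{Beck} showed that no coupling does better. \citet{CMU} review the present state of this subject. The second route compares distributions directly. Without conditions on the covariance, the bounds known to us are slower than $n^{-1/2}$ by a power of $n$; for instance, \citet{CCKK} obtain $n^{-1/4}$ up to logarithms. Rates close to $n^{-1/2}$ require a nondegenerate covariance matrix \citep{CCKo} or nondegenerate small submatrices \citep{FKLZ}. This fails here, since neighboring windows are almost perfectly correlated. For a single random walk and Lipschitz boundaries, \citet{Nagaev} proved the rate $n^{-1/2}$.

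Our proof starts from Gaussian interpolation with an exponentially smoothed maximum, as in \citet{Chatterjee} and \citet{CCK13}. It reduces the error to a sum over pairs of constraints that are almost binding at the same time; a geometric reduction to faces of a polytope is used by \citet{FKLZ}. The new step is the estimate of this sum. Turning a label $0$ into a label $1$ outside a window leaves the sum over that window unchanged and can only increase all other window sums. This monotonicity takes the place of nondegeneracy.

Section~2 introduces the estimator and the assumptions, and Section~3 states the results. Section~4 applies them to confidence bands and tests. Proofs are in Section~5 and in the appendix.

\section{Preliminaries and method}

\subsection{Threshold estimation and the limit process}

Let $\xi_i=(Y_i,Z_i)$, $i\ge1$, be i.i.d.\ with law $P$ on $\{0,1\}\times\mathcal Z$, and let $P_Z$ be the law of $Z$. Let $\cW$ be a class of measurable subsets of $\mathcal Z$, called windows. The setting of \citet{Steland2026} is $\cW=\{[z-h,z+h]:z\in K\}$. Put $q(r)=\Psi^{-1}(1-r)$ and
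\[
p_B(w)=P_Z(w),\qquad \pi(w)=P(Y=1|Z\in w),\qquad c(w)=q(\pi(w)).
\]
Let $\hat\pi_k(w)$ be the average of those $Y_i$, $i\le k$, with $Z_i\in w$, or $0$ if there are none, and let $\hat c_k(w)=q(\hat\pi_k(w))$. For fixed $t_0\in(0,1)$ the sequential threshold process is
\[
\sC_n(t,w)=\sqrt n\,\bigl(\hat c_{\lfloor nt\rfloor}(w)-c(w)\bigr),\qquad t\in[t_0,1],\ w\in\cW .
\]
Write $f_w(y,z)=\one_w(z)(y-\pi(w))$. The limit $\sC$ is the centered Gaussian process with covariance
\begin{equation}\label{cov}
E\,\sC(s,w)\sC(t,w')=\frac{s\wedge t}{st}\,\zeta(w,w'),\qquad
\zeta(w,w')=\frac{q'(\pi(w))\,q'(\pi(w'))}{p_B(w)\,p_B(w')}\,P(f_wf_{w'}).
\end{equation}

A \emph{band} is a set of paths $B=\{x:\ell\le x\le u\text{ on }I\}$, where $I\subset[t_0,1]\times\cW$ is countable and $\ell,u:I\to[-\infty,\infty]$ are arbitrary. We study
\[
\Delta_n=\sup_{B\text{ a band}}\bigl|P(\sC_n\in B)-P(\sC\in B)\bigr| .
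\]
Countability only serves to avoid questions of measurability. The distance $\Delta_n$ dominates the Kolmogorov distance for every weighted one-sided or two-sided supremum over such an $I$.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] $\cW$ is a Vapnik--Chervonenkis (VC) class, and $p_B(w)\ge p_0>0$ and $0<a\le\pi(w)\le b<1$ for all $w\in\cW$.
\item[(A2)] On an open interval containing $[a,b]$, the function $q$ is twice continuously differentiable and $q'\ne0$.
\end{itemize}
For intervals these are the hypotheses of Theorem~3.4 of \citet{Steland2026}, with two differences. We ask for continuity of $q''$ near $[a,b]$, and we need neither compactness of $K$ nor the Lipschitz condition imposed there. The sharp upper bound uses two further conditions.
\begin{itemize}
\item[(A3)] There is $\theta<\infty$ such that $P_Z\bigl(\bigcup_j(w\sd w_j)\bigr)\le\theta\max_jP_Z(w\sd w_j)$ for any finitely many windows $w,w_1,w_2,\dots$
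\item[(A4)] There is $a'>0$ such that $a'\le P(Y=1|Z\notin w)\le1-a'$ whenever $p_B(w)<1$.
\end{itemize}
Condition (A4) is the label condition of (A1) for the complement of a window. It holds, for example, if $P(Y=1|Z)$ is bounded away from $0$ and $1$. Condition (A3) says that the capacity function of \citet{Alexander} is bounded around each window.

\begin{lemma}\label{capacity}
Under (A1), condition (A3) holds in each of the following cases.
\begin{itemize}
\item[(i)] The windows are intervals in $\R$, and $P_Z$ is arbitrary.
\item[(ii)] The windows are balls in $\R^d$, all for the Euclidean norm or all for the maximum norm, with radii in $[h_0,h_1]\subset(0,\infty)$, and $Z$ has a bounded density which is bounded away from zero on their union.
\end{itemize}
\end{lemma}

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $t_0$, $q$, the VC dimension and the constants in the assumptions in force.

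\section{Asymptotic theory}

\subsection{Nonasymptotic error bounds}

\begin{theorem}\label{upper}
Assume (A1) and (A2), and let $n\ge2$.
\begin{itemize}
\item[(i)] We have $\Delta_n\le Cn^{-1/2}(\log n)^{7/2}$.
\item[(ii)] If (A3) and (A4) hold as well, then $\Delta_n\le Cn^{-1/2}\log n$.
\end{itemize}
\end{theorem}

Only (A2) is used about $q$. The choice $q(r)=r$ therefore gives the same results for the process of estimated label probabilities.

\subsection{Optimality of the rate}

The logarithm in (ii) cannot be removed, and this does not depend on a special choice of the law.

\begin{theorem}\label{lower}
Assume (A1) and (A2), and suppose that $\pi(w)\ne1/2$ for some $w\in\cW$. Then
\[
\liminf_{n\to\infty}\frac{\sqrt n}{\log n}\,\Delta_n>0 .
\]
If (A3) and (A4) hold too, then consequently $\Delta_n\asymp n^{-1/2}\log n$.
\end{theorem}

\begin{remark}\rm
The bands used in the proof have irregular boundaries that depend on $n$. We do not decide whether the logarithm is needed for a fixed smooth boundary. As in the theorem of \citet{Steland2026}, the target is the windowed threshold $c(w)$ and the window masses are bounded below.
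\end{remark}

\subsection{Estimated covariance}

Let $\hat\zeta_n$ be obtained from \eqref{cov} by replacing $P$ everywhere with the empirical measure $P_n$. Given the data, let $\hat\sC$ be centered Gaussian with covariance $(s\wedge t)\hat\zeta_n(w,w')/(st)$. If $\hat\zeta_n$ is undefined or has a zero on the diagonal, any convention may be used. Put $\delta_n=n^{-1/2}\log n$ under (A1)--(A4), and $\delta_n=n^{-1/2}(\log n)^{7/2}$ under (A1) and (A2) alone.

\begin{theorem}\label{plugin}
With probability at least $1-C/n$,
\[
\sup_{B\text{ a band}}\bigl|P(\hat\sC\in B\,|\,\xi_1,\dots,\xi_n)-P(\sC\in B)\bigr|\le C\delta_n .
\]
\end{theorem}

\section{Applications: Uniform confidence bands and testing}

Fix a nonempty countable $I\subset[t_0,1]\times\cW$ and put $\hat\sigma^2(t,w)=\hat\zeta_n(w,w)/t$. Let $\hat q_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sup_I|\hat\sC|/\hat\sigma$, which can be simulated.

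\begin{corollary}\label{coverage}
For all $\alpha\in(0,1)$,
\[
\Bigl|P\Bigl(|\hat c_{\lfloor nt\rfloor}(w)-c(w)|\le\hat q_\alpha\hat\sigma(t,w)/\sqrt n\ \text{ for all }(t,w)\in I\Bigr)-(1-\alpha)\Bigr|\le C\delta_n .
\]
\end{corollary}

\begin{example}\rm (Uniform confidence bands)
For $t=1$ and intervals of one length, this is the band proposed by \citet{Steland2026}. The corollary also permits inspection of the estimate at all times in $[nt_0,n]$ and a data-driven choice of $h\in[h_0,h_1]$. For a vector $Z$, the dimension affects only the constant in the coverage error.
\end{example}

\begin{example}\rm (Testing a reference threshold function)
Reject $H_0:c=c_0$ if $c_0$ leaves the band. The probability of a type~I error differs from $\alpha$ by at most $C\delta_n$, uniformly over all null laws that satisfy the assumptions with the same constants.
\end{example}

\section{Proofs}

We may assume that $n$ is large. Put
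\[
L=\log n,\qquad \eps=n^{-1/2},\qquad \beta=\sqrt n/10,\qquad \mathbb G_n=\sqrt n(P_n-P).
\]
We use the following standard facts, see \citet{VW}, \citet{BLM} and \citet{Vapnik}.
\begin{itemize}
\item[(F1)] Let a class of functions bounded by $1$ have covering numbers at most $(A/\delta)^D$, $0<\delta\le1$, in $L_2$ of every probability measure, where $A,D\ge2$. If $\mathbb G$ is Gaussian white noise with finite control measure $\mu$, or the empirical process of a sample from $\mu$, then $E\sup_g\mathbb G(g\one_B)^2\le CD\log(A)\,\mu(B)$ for every set $B$. VC classes satisfy such a covering bound.
\item[(F2)] If all variances are at most $\sigma^2$, then with probability at least $1-e^{-x}$ the supremum of the absolute value of a centered Gaussian process is at most its mean plus $\sigma\sqrt{2x}$ (Borell). For $\mathbb G_n$ on functions bounded by $M$, the bound is $C(\text{mean}+\sigma\sqrt x+M\eps x)$ (Talagrand).
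\item[(F3)] With probability at least $1-n^{-2}$, all sets $B$ of a VC class satisfy $P_n(B)\le2P(B)+CL/n$ and $\max_{k\le n}k|P_k(B)-P(B)|\le C\sqrt{nL}$.
\end{itemize}

\subsection{Discretization and smoothing}

Let $\cW_0\subset\cW$ be a maximal family with $P_Z(w\sd w')>L/n$ for distinct members. Let $T$ consist of the pairs $\tau=(k,w)$, where $w\in\cW_0$ and $k\in[nt_0/4,n/2]$ is a multiple of $\lceil L\rceil$. Then $|T|\le n^C$.

We shall split the sample into two halves. One half is described by the space $\cE=\{1,\dots,\lfloor n/2\rfloor\}\times\{0,1\}\times\mathcal Z$ with the measure $Q=n^{-1}\sum_i\delta_i\otimes P$. Norms and inner products of functions refer to $L_2(Q)$. Put
\[
A_\tau=\{(i,y,z):i\le k,\ z\in w\},\qquad f_\tau=\one_{A_\tau}\,(y-\pi(w)),\qquad \rho(\tau,\tau')=Q(A_\tau\sd A_{\tau'}).
\]
By (A1), $\rho\asymp P_Z(w\sd w')+|k-k'|/n$ and $|\pi(w)-\pi(w')|\le C\rho$. Hence
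\begin{equation}\label{basic}
|f_\tau-f_{\tau'}|\le\one_{A_\tau\sd A_{\tau'}}+C\rho(\tau,\tau'),\qquad (2y-1)f_\tau\ge c\one_{A_\tau},\qquad \|f_\tau\|\ge c .
\end{equation}
Distinct points of $T$ have $\rho\ge cL/n$. So there is $J$ with $2^J\le Cn/L$ such that each distinct pair satisfies $2^{-j-1}<\rho\le2^{-j}$ for some $0\le j\le J$. Sums over $j$ run over this range. Under (A3),
\begin{equation}\label{Dj}
D_j(\tau)=\bigcup\{A_\tau\sd A_{\tau'}:\rho(\tau,\tau')\le2^{-j}\}\quad\text{satisfies}\quad Q(D_j(\tau))\le C2^{-j}.
\end{equation}

Write $f=(f_\tau)_{\tau\in T}$ and $S=\eps\sum_{i\le n/2}f(i,\xi_i)$. Let $G(\cdot)$ be white noise with control measure $Q$, and write $G$ also for the vector $(G(f_\tau))_\tau$. Each $f(i,\xi_i)$ is centered, so $S$ and $G$ have the same covariance. By (F1) and Doob's inequality, $E\|S\|_\infty^2+E\|G\|_\infty^2\le C$. Primes on $S$ and $G$ denote independent copies.

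For boundaries $\ell_\tau<\infty$ and $u_\tau>-\infty$ define functions of $x\in\R^T$ by
\[
e_\tau^+=e^{\beta(x_\tau-u_\tau)},\quad e_\tau^-=e^{\beta(\ell_\tau-x_\tau)},\quad e_\tau=e_\tau^++e_\tau^-,\quad H^\pm=\sum_\tau e_\tau^\pm,\quad H=H^++H^-,
\]
\[
F=e^{-4H},\qquad \Upsilon=H^+e^{-H^+}+H^-e^{-H^-}\ \ge\ He^{-H}.
\]
Thus $F$ is a smoothed indicator of the band, and $\Upsilon\le1$ is small unless a boundary is nearly touched. Changing $x$ by at most $\eps$ in each coordinate changes each $e^\pm_\tau$ by a factor between $1/2$ and $2$.

The Taylor coefficients of $F(x+\cdot)$ are dominated by those of
$\bar F(r)=F(x)\exp\bigl(4\sum_\tau e_\tau(x)(e^{\beta r_\tau}-1)\bigr)$, which are nonnegative. Evaluate the first and the mixed second derivatives of $\bar F$ at $r_\tau\equiv1/(5\beta)$. Since $e^{1/5}\le5/4$, this gives
\begin{align}
\sum_{\tau_1,\dots,\tau_m}|\partial_{\tau_1\cdots\tau_m}F|&\le m!\,(5\beta)^m\,\Upsilon &&(m\ge1),\label{D1}\\
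\sum_{\tau_3,\dots,\tau_m}|\partial_{\tau\tau'\tau_3\cdots\tau_m}F|&\le m!\,(5\beta)^m\,e_\tau e_{\tau'}e^{-3H} &&(m\ge2,\ \tau\ne\tau').\label{D2}
\end{align}

Call a random vector $X$ \emph{spread} if $\beta E\Upsilon(X)\le C$ for all boundaries. A shift can be absorbed into the boundaries, so this property survives the addition of an independent vector, even conditionally on that vector. If $X$ is spread and $\chi\ge0$ is any random variable, then splitting $\chi$ at $K$ shows that
\begin{equation}\label{trunc}
E(\chi-K)_+\le K/n\quad\Longrightarrow\quad\beta E[\chi\Upsilon(X)]\le CK .
\end{equation}
In the Gaussian case the next lemma is a form of the anti-concentration bounds of \citet{CCK15}.

\begin{lemma}\label{spread}
The vector $S$ is spread. So is every centered Gaussian vector $X$ with variances at least $c$ and $E\|X\|_\infty\le C$.
\end{lemma}

\begin{proof}
We treat $H^+$; the argument for $H^-$ is the same. The function $\psi=\beta^{-1}\log(1+H^+)$ has $\|\nabla\psi\|_1\le1$. Its second derivative in direction $g$ is $\beta$ times the variance of the law with masses proportional to $1$ at $0$ and to $e^+_\tau$ at $g_\tau$. It is therefore at least $\beta\sum_\tau e_\tau^+g_\tau^2/(1+H^+)^2$. Gaussian integration by parts gives
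\[
C\ge E[X\cdot\nabla\psi(X)]\ge c\beta E\bigl[H^+(1+H^+)^{-2}\bigr]\ge c\beta E\bigl[H^+e^{-H^+}\bigr].
\]
For $S$, put $g_i=\eps f(i,\xi_i)$. Since $g_i$ is centered and independent of $S-g_i$,
\[
E[g_i\cdot\nabla\psi(S)]=E[g_i\cdot(\nabla\psi(S)-\nabla\psi(S-g_i))]\ge c\beta\sum_\tau Eg_{i\tau}^2\;E\frac{e^+_\tau}{(1+H^+)^2}(S-g_i).
\]
Replace $S-g_i$ by $S$ at the cost of a constant factor, sum over $i$, and conclude as before.
\end{proof}

\begin{lemma}\label{reduction}
We have $\Delta_n\le\sup_{\ell,u}|EF(S+S')-EF(G+G')|+CL\eps$. Moreover, moving both boundaries of a band $B$ outward by $\lambda>0$ increases $P(\sC\in B)$ by at most $C\lambda$.
\end{lemma}

\begin{proof}
By monotone convergence it suffices to treat bands with finitely many constraints. Multiply both processes by $tp_B(w)/q'(\pi(w))$. This factor is bounded away from $0$ and $\infty$ in absolute value, and it maps bands to bands. Let $\Xi-1$ be the supremum over $k\le n$ and $w$ of $\eps|\sum_{i\le k}f_w(\xi_i)|+\eps|\sum_{i\le k}(\one_w(Z_i)-p_B(w))|$. By (F3), $\Xi\le C\sqrt L$ with probability at least $1-C/n$. On this event the identity $\hat\pi_k-\pi=\sum_{i\le k}f_w(\xi_i)/\sum_{i\le k}\one_w(Z_i)$ and (A2) give
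\begin{equation}\label{lin}
\Bigl|\frac{tp_B(w)}{q'(\pi(w))}\,\sC_n(t,w)-\eps\sum_{i\le nt}f_w(\xi_i)\Bigr|\le C\eps\,\Xi^2 .
\end{equation}

Assign to $(t,w)$ a point $\tau=(k,w')\in T$ with $|nt-2k|\le CL$ and $P_Z(w\sd w')\le L/n$. By (F3), each such $w\sd w'$ contains at most $CL$ observations. Splitting the sample into odd and even indices, we see that the rescaled $\sC_n(t,w)$ is uniformly within $CL\eps$ of coordinate $\tau$ of a vector distributed as $S+S'$, with probability at least $1-C/n$. The same holds for $\sC$ and $G+G'$. Indeed, the increments involved have standard deviation at most $C\eps\sqrt L$, so Dudley's entropy bound and (F2) apply.

Let $u_\tau$ be the smallest upper boundary value and $\ell_\tau$ the largest lower one among the constraints assigned to $\tau$. Let $F_\lambda$ be $F$ for the boundaries $\ell-\lambda$ and $u+\lambda$. For $\delta=C'L\eps$ with $C'$ large,
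\[
EF_{-\delta}(S+S')-C/n\le P(\sC_n\in B)\le EF_\delta(S+S')+C/n .
\]
This holds because, on the above event, $\sC_n\in B$ forces $H\le1/n$ in $F_\delta$, while $\sC_n\notin B$ forces $H\ge n$ in $F_{-\delta}$. The same inequalities hold for $\sC$ and $G+G'$. By Lemma~\ref{spread}, the derivative of $\lambda\mapsto EF_\lambda(G+G')$ lies in $[0,C]$. This proves the first claim, and the second one with $C(\lambda+L\eps)$ in place of $C\lambda$. Now let $n\to\infty$.
\end{proof}

\subsection{Pairs of almost binding constraints}

For a symmetric function $\gamma\ge0$ on $T^2$ which vanishes on the diagonal, put
\[
\cT_X(\gamma)=\beta^2E\sum_{\tau,\tau'}\gamma(\tau,\tau')\,(e_\tau e_{\tau'}e^{-3H})(X).
\]
Let $\gamma_j(\tau)=\max\{\gamma(\tau,\tau'):\rho(\tau,\tau')\le2^{-j}\}$. Call $\gamma$ \emph{moderate} if $\sum_j2^j\gamma_j(\tau)^2\le CL$ for every $\tau$.

\begin{lemma}\label{ties}
Let $X=\varsigma G+X_0$ be spread, where $\varsigma>0$ and $X_0$ is independent of $G$. Let $\gamma$ be deterministic and moderate. Uniformly in the boundaries:
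\begin{itemize}
\item[(i)] $\cT_X(\sqrt\rho)\le CL^2/\varsigma$;
\item[(ii)] under (A3), $\cT_X(\gamma)\le CL/\varsigma$;
\item[(iii)] under (A3) and (A4), $\cT_S(\gamma)\le CL$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Theta^\pm=e^{-H^\pm}(2-e^{-H^\mp})$ and $\Lambda_\tau=e_\tau^-\Theta^--e_\tau^+\Theta^+$. Then $\sum_\tau|\Lambda_\tau|\le2\Upsilon$. For $\tau'\ne\tau$,
\begin{equation}\label{mono}
\beta^{-1}\partial_{\tau'}\Lambda_\tau=e_\tau^+e_{\tau'}^+\Theta^++e_\tau^-e_{\tau'}^-\Theta^-+(e_\tau^+e_{\tau'}^-+e_\tau^-e_{\tau'}^+)e^{-H}\ \ge\ e_\tau e_{\tau'}e^{-H}.
\end{equation}
So $\Lambda_\tau$ increases in every coordinate other than $\tau$. The numbers $\nu(\tau,\tau')=\beta E\partial_{\tau'}\Lambda_\tau(X)$ are nonnegative and symmetric, and $\cT_X(\gamma)\le\sum\nu\gamma$, where sums run over $\tau\ne\tau'$.

Let $\omega_\tau$ be functions with $\langle\omega_\tau,f_\tau\rangle=0$ and $\|\omega_\tau\|\le K$. Gaussian integration by parts, followed by \eqref{trunc} with $\chi=\max_\tau|G(\omega_\tau)|$, gives
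\begin{equation}\label{field}
\sum\nu(\tau,\tau')\langle\omega_\tau,f_{\tau'}\rangle=\frac\beta\varsigma\,E\sum_\tau\Lambda_\tau(X)G(\omega_\tau)\le\frac{CK\sqrt L}\varsigma .
\end{equation}

(ii) Put $v_\tau=4\sum_j2^j\gamma_j(\tau)\one_{D_j(\tau)}$. By \eqref{Dj},
\[
\|v_\tau\|^2\le C\sum_{j,j'}2^{-|j-j'|/2}\,(2^{j/2}\gamma_j)(2^{j'/2}\gamma_{j'})\le CL,\qquad \|v_\tau\|_\infty\le C2^{J/2}\sqrt L\le C\sqrt n .
\]
If $2^{-j-1}<\rho(\tau,\tau')\le2^{-j}$, then one of the two set differences has measure at least $2^{-j-2}$. Therefore
\begin{equation}\label{dom}
\gamma(\tau,\tau')\le\int_{A_{\tau'}\setminus A_\tau}v_\tau\,dQ+\int_{A_\tau\setminus A_{\tau'}}v_{\tau'}\,dQ .
\end{equation}
Take $\omega_\tau=(2y-1)v_\tau\one_{A_\tau^c}$. It is orthogonal to $f_\tau$, and $\langle\omega_\tau,f_{\tau'}\rangle\ge c\int_{A_{\tau'}\setminus A_\tau}v_\tau\,dQ$ by \eqref{basic}. Now \eqref{field} and the symmetry of $\nu$ prove (ii).

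(iii) We replace integration by parts by an exchange of one observation. Fix $\tau$ and $i$. For $y=0,1$ let $O_y$ be the set of $\eta=(y,z)$ with $(i,\eta)\notin A_\tau$, and let $O=O_0\cup O_1$. By (A1) and (A4), $P(O_y)\ge cP(O)$. Indices $i$ with $P(O)=0$ contribute nothing below. For $\eta_0\in O_0$ and $\eta_1\in O_1$ put
\[
\kappa(\eta_0,\eta_1)=\frac{v_\tau(i,\eta_0)+v_\tau(i,\eta_1)}{P(O)},\qquad
\omega_\tau(i,\eta_1)=\int_{O_0}\kappa\,dP(\eta_0),\qquad\omega_\tau(i,\eta_0)=-\int_{O_1}\kappa\,dP(\eta_1),
\]
and let $\omega_\tau=0$ on $A_\tau$. Then $\omega_\tau(i,\xi_i)$ is centered. Its modulus is at most $v_\tau$ plus the average of $v_\tau$ over $O$, so $\|\omega_\tau\|\le2\|v_\tau\|$ and $\|\omega_\tau\|_\infty\le2\|v_\tau\|_\infty$. Let $S^\eta$ be $S$ with $\xi_i$ replaced by $\eta$. Then
\[
E[\Lambda_\tau(S)\omega_\tau(i,\xi_i)]=E\int_{O_0}\int_{O_1}\kappa(\eta_0,\eta_1)\bigl\{\Lambda_\tau(S^{\eta_1})-\Lambda_\tau(S^{\eta_0})\bigr\}\,dP(\eta_1)\,dP(\eta_0).
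\]
Along the segment from $S^{\eta_0}$ to $S^{\eta_1}$, coordinate $\tau$ is constant. Coordinate $\tau'$ increases by at least $c\eps\{\one_{A_{\tau'}}(i,\eta_0)+\one_{A_{\tau'}}(i,\eta_1)\}$. The segment stays within $\eps$ of $S$ in each coordinate, so on it \eqref{mono} gives $\partial_{\tau'}\Lambda_\tau\ge c\beta(e_\tau e_{\tau'}e^{-3H})(S)$. Put $\chi_\tau=\eps\sum_i\omega_\tau(i,\xi_i)$. Summing over $i$ and $\tau$ and using $P(O_y)\ge cP(O)$, we get
\[
\beta E\sum_\tau\Lambda_\tau(S)\chi_\tau\ge c\beta^2\sum_{\tau,\tau'}E(e_\tau e_{\tau'}e^{-3H})(S)\int_{A_{\tau'}\setminus A_\tau}v_\tau\,dQ\ \ge\ c\,\cT_S(\gamma),
\]
where the last step is \eqref{dom}. Each $\chi_\tau$ has variance at most $CL$ and summands bounded by $C$. By Bernstein's inequality, \eqref{trunc} applies to $\max_\tau|\chi_\tau|$ with $K=CL$. This proves (iii).

(i) First, \eqref{field} with $\omega_\tau=(2y-1)\one_{A_\tau^c}$ and symmetry give
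\begin{equation}\label{top}
\sum\nu\rho\le C\sqrt L/\varsigma .
\end{equation}
Let $\lambda_{\tau j}$ be the probability on $T$ with $\lambda_{\tau j}(\sigma)$ proportional to $\exp(-2^j\rho(\tau,\sigma))$. Its normalizing sum is at least $1$ and its entropy is at most $\log|T|$. Hence $\sum_\sigma\lambda_{\tau j}(\sigma)2^j\rho(\tau,\sigma)\le\log|T|$. This time put
\[
v_\tau=\sum_j2^{j/2}\sum_\sigma\lambda_{\tau j}(\sigma)\one_{A_\tau\sd A_\sigma}.
\]
By Jensen's inequality each term of the outer sum has norm at most $C\sqrt L$, so $\|v_\tau\|\le K:=CL^{3/2}$.

If $\rho(\tau,\tau')\le2^{-j}$, then $\lambda_{\tau'j}\ge e^{-2}\lambda_{\tau j}$. Moreover, every point of $A_\tau\sd A_{\tau'}$ lies in $A_\tau\sd A_\sigma$ or in $A_{\tau'}\sd A_\sigma$. It follows that
\[
\int_{A_\tau\sd A_{\tau'}}(v_\tau+v_{\tau'})\,dQ\ge c\sqrt{\rho(\tau,\tau')} .
\]
Let $\omega_\tau=(2y-1)(1-2\one_{A_\tau})v_\tau-\alpha_\tau f_\tau$, with $\alpha_\tau$ chosen so that $\omega_\tau\perp f_\tau$. Then $\|\omega_\tau\|\le K$ and $|\alpha_\tau|\le CK$. By \eqref{basic},
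\[
\langle\omega_\tau,f_{\tau'}\rangle=\langle\omega_\tau,f_{\tau'}-f_\tau\rangle\ge c\int_{A_\tau\sd A_{\tau'}}v_\tau\,dQ-CK\rho(\tau,\tau').
\]
Now \eqref{field} and \eqref{top} yield $\sum\nu\sqrt\rho\le CK\sqrt L/\varsigma$.
\end{proof}

\subsection{Nonasymptotic bounds}

\begin{proof}[Proof of Theorem~\ref{upper}]
We replace the two halves in Lemma~\ref{reduction} one after the other. Let $V$ be $S'$ or $G'$, and put
\[
X=\sqrt{1-s}\,S+\sqrt s\,G+V,\qquad \phi(s)=EF(X),\qquad 0\le s\le1 .
\]
It suffices to bound $\int_0^1|\phi'|$. Because of the summand $V$, the vector $X$ is spread conditionally on everything else.

\emph{Step 1: expansion.} Put $\bar f(i,\eta)=f(i,\eta)-f(i,\xi_i)$, so that $|\bar f_\tau|\le1$. For $\btau\in T^m$ write $\bar f_\btau=\bar f_{\tau_1}\cdots\bar f_{\tau_m}$. With $r=\sqrt{1-s}$ we have
\[
2\phi'(s)=\sum_{\tau,\tau'}E\partial_{\tau\tau'}F(X)\langle f_\tau,f_{\tau'}\rangle-r^{-1}E[S\cdot\nabla F(X)] .
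\]
Exchanging each $\xi_i$ with an independent copy gives
$E[S\cdot\nabla F(X)]=\eps^{-1}E\int f\cdot\nabla F(X+r\eps\bar f)\,dQ$.
Expand $\nabla F$ about $X$. The series converges absolutely by \eqref{D1}, since $5\beta\eps=1/2$. As $f(i,\cdot)$ is centered, the term of order zero vanishes, and the term of order one cancels the Gaussian term. Thus
\begin{equation}\label{series}
|\phi'(s)|\le\sum_{m\ge2}\frac{\eps^{m-1}}{m!}|I_m|,\qquad I_m=E\sum_{\sigma\in T}\sum_{\btau\in T^m}\partial_\sigma\partial_\btau F(X)\langle f_\sigma,\bar f_\btau\rangle .
\end{equation}
By \eqref{D1} and Lemma~\ref{spread}, $|\phi'|\le C\sqrt n$. So the range $s\le1/n$ contributes at most $C\eps$.

\emph{Step 2: reduction to pairs.} Write $G=(G_1+G_2)/\sqrt2$ with independent white noises. Integration by parts in $G_1$, given the sample, yields
\[
I_m=\sqrt{2/s}\;E\sum_\btau\partial_\btau F(X)\,G_1(\bar f_\btau).
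\]
For $B\subset\cE$ define
\[
M(B)=\sup_{m\ge2}\max_{\btau\in T^m}\frac{|G_1(\bar f_\btau\one_B)|}{m^2},\qquad
\Gamma^0(\tau,\tau')=\sup_{m\ge2}\max_{\btau\in T^{m-1}}\frac{|G_1((\bar f_{\tau'}-\bar f_\tau)\bar f_\btau)|}{m^2},
\]
and put $\Gamma=\Gamma^0+M(\cE)\rho$. Given the sample, the class $\{\bar f_\btau:\btau\in T^m\}$ has covering numbers at most $(Cm/\delta)^{Cm}$. By (F1) and summation over $m$,
\begin{equation}\label{MB}
E\bigl[M(B)^2\,\big|\,(\xi_i)\bigr]\le CQ(B),
\end{equation}
also if $B$ depends on the sample. Decompose
\[
G_1(\bar f_\btau)=G_1(\bar f_{\tau_1}^{\,m})\frac{\langle f_{\tau_1},f_{\tau_2}\rangle}{\|f_{\tau_1}\|^2}+R_\btau .
\]
By \eqref{basic} the fraction is $1+O(\rho(\tau_1,\tau_2))$. Replacing the factors of $\bar f_\btau$ by $\bar f_{\tau_1}$ one at a time therefore gives $|R_\btau|\le Cm^2\sum_{l=2}^m\Gamma(\tau_1,\tau_l)$. Since $\Gamma$ vanishes on the diagonal, \eqref{D2} bounds the contribution of $R_\btau$ to $I_m$ by $Cs^{-1/2}m^3m!(5\beta)^{m-2}\cT_X(\Gamma)$. Here the random $\Gamma$ stays inside the expectation defining $\cT_X$.

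In the other part we sum over $\tau_2$ by integrating by parts in $G_2$. The result is
\[
\frac2s\,E\sum_{\tau_1,\tau_3,\dots,\tau_m}\partial_{\tau_1\tau_3\cdots\tau_m}F(X)\,\frac{G_1(\bar f_{\tau_1}^{\,m})\,G_2(f_{\tau_1})}{\|f_{\tau_1}\|^2}.
\]
Apply \eqref{D1}, integrate over $V$ first, and use \eqref{MB}. This bounds the expression by $Cs^{-1}m^2m!(5\beta)^{m-2}$. Inserting both bounds in \eqref{series} gives
\begin{equation}\label{deriv}
|\phi'(s)|\le C\eps\bigl(s^{-1}+s^{-1/2}\cT_X(\Gamma)\bigr).
\end{equation}

\emph{Step 3: the size of $\Gamma$.} We claim that with probability at least $1-Cn^{-2}$,
\begin{equation}\label{good}
\Gamma\le C\sqrt{L\rho},\qquad\text{and under (A3) $\Gamma$ is moderate.}
\end{equation}
By \eqref{MB} and (F2) we may assume $M(\cE)\le C\sqrt L$. Then $M(\cE)\rho$ has both properties, and it remains to treat $\Gamma^0$.

For $B\subset\cE$ put $B^*=B\cup\{(i,\eta):(i,\xi_i)\in B\}$. Since $2^{-J}\ge cL/n$, Bernstein's inequality shows that with probability at least $1-n^{-2}$ we have $Q((A_\tau\sd A_{\tau'})^*)\le C\rho(\tau,\tau')$ for all pairs and, under (A3), $Q(D_j(\tau)^*)\le C2^{-j}$ for all $\tau$ and $j$. Condition on such a sample. By \eqref{basic}, $\|\bar f_\tau-\bar f_{\tau'}\|^2\le C\rho$. The first part of \eqref{good} follows from a union bound over the at most $n^{Cm}$ Gaussian variables of order $m$.

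For the second part fix $\tau$ and write $D_j^*=D_j(\tau)^*$. The variable $\Gamma^0_j(\tau)$ is the supremum of $G_1$ over a symmetric class $\mathcal G_j$ with envelope $g_j^*=C(\one_{D_j^*}+2^{-j})$. The restrictions to $D_j^*$ contribute at most $2M(D_j^*)$. The restrictions to its complement are bounded by $C2^{-j}$, and for them we use the union bound again. By \eqref{MB},
\begin{equation}\label{mean}
E\,\Gamma_j^0(\tau)^2\le C2^{-j}+CL4^{-j}.
\end{equation}
Now
\begin{equation}\label{norm}
\Bigl(\sum_j2^j\Gamma^0_j(\tau)^2\Bigr)^{1/2}=\sup\Bigl\{G_1\Bigl(\sum_j\alpha_j2^{j/2}g_j\Bigr):\ \sum_j\alpha_j^2\le1,\ g_j\in\mathcal G_j\Bigr\}.
\end{equation}
Its mean is at most $C\sqrt L$ by \eqref{mean}. Since $\langle g_j^*,g_{j'}^*\rangle\le C2^{-(j\vee j')}$, the variances on the right are at most $C\sum|\alpha_j\alpha_{j'}|2^{-|j-j'|/2}\le C$. Fact (F2) and a union bound over $\tau$ complete the proof of \eqref{good}.

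\emph{Step 4: conclusion.} We have $\Gamma\le3M(\cE)$ and $H^2e^{-3H}\le1$. By the Cauchy--Schwarz inequality, the event on which \eqref{good} fails contributes at most $C\beta^2n^{-1}\le C$ to $\cT_X(\Gamma)$.

For (i), Lemma~\ref{ties}(i) gives $\cT_X(\Gamma)\le C\sqrt L\,\cT_X(\sqrt\rho)+C\le CL^{5/2}s^{-1/2}$. Integrating \eqref{deriv} over $[1/n,1]$ gives $C\eps L^{7/2}$.

For (ii), condition on everything except $V$. Then $\Gamma$ is deterministic and $X$ is a shift of $V$. Lemma~\ref{ties}(ii) with $\varsigma=1$ if $V=G'$, and Lemma~\ref{ties}(iii) if $V=S'$, give $\cT_X(\Gamma)\le CL$. Hence
\[
\int_{1/n}^1|\phi'(s)|\,ds\le C\eps\int_{1/n}^1\bigl(s^{-1}+Ls^{-1/2}\bigr)\,ds\le C\eps L.\qedhere
\]
\end{proof}

\subsection{The lower bound}

Let $N$ be standard normal with density $\varphi$. The following expansion is proved in the appendix.

\begin{lemma}\label{edge}
Let $N_k$ be the standardized sum of $k$ i.i.d.\ bounded variables with mean $0$, variance $1$ and third moment $\mu_3$. Uniformly in $r\in\R$,
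\[
E(N_k+r)_+-E(N+r)_+=\frac{\mu_3}{6\sqrt k}\,\varphi'(r)+O(k^{-5/8}).
\]
\end{lemma}

We also use two classical facts about such variables. The Kolmogorov distance and the $L_1$-Wasserstein distance between $N_k$ and $N$ are $O(k^{-1/2})$. And the first $n$ partial sums can be coupled with a Brownian motion so that the maximal error has $L_2$-norm $O(\log n)$ \citep{KMT}.

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix $w$ with $\pi(w)\ne1/2$. Constants may now depend on $P$ and $w$. The variables $f_w(\xi_i)/(Pf_w^2)^{1/2}$ have third moment $\mu_3\ne0$, because $Pf_w^3=p_B\pi(1-\pi)(1-2\pi)$. Let $W_n(k)$ be $\eps$ times their $k$th partial sum. We build a boundary for which each of about $\log n$ scales shifts the expected maximum by the order $\eps$, always in the same direction.

\emph{Step 1: the boundary.} Let $m=\lfloor L/100\rfloor$. Number the leaves of the complete binary tree of depth $m$ from left to right by $i=0,\dots,2^m-1$. Give the number $v$ to the inner node that is the last common ancestor of the leaves $v-1$ and $v$. If $v$ has depth $j$, put
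\[
n_v=\lfloor(1-t_0)16^{-j}n/2\rfloor,\qquad\sigma_v=\sqrt{n_v/n}\asymp4^{-j}.
\]
Let $k_i=\lceil nt_0\rceil+\sum_{v\le i}n_v\le n$ and $b_i=\sum_{v\le i}\sigma_v\le C$. Define $M_n=\max_i(W_n(k_i)-b_i)$. Let $M_n^0$ be the same maximum for a standard Brownian motion at the times $k_i/n$.

In either case let $x_v$ be the increment over the $v$th block minus $\sigma_v$, and let $s_i=\sum_{v\le i}x_v$. Up to a centered summand, the maximum is
\[
\max_is_i=\max_{i<v}s_i+(x_v+R_v)_+,\qquad R_v=\max_{i\ge v}(s_i-x_v)-\max_{i<v}s_i ,
\]
and $R_v$ does not involve $x_v$. Replace the $x_v$ by Gaussian variables one at a time. By Lemma~\ref{edge}, the step at $v$ contributes $(\mu_3\eps/6)E\varphi'(R_v/\sigma_v-1)+O(\eps n_v^{-1/8})$. Making all variables in $R_v$ Gaussian changes the last expectation by $O(2^m\eps/\sigma_v)$, by the Wasserstein bound. Since $16^m\le n^{0.03}$,
\begin{equation}\label{diff}
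EM_n-EM_n^0=\frac{\mu_3\eps}6\sum_vE\varphi'(R_v/\sigma_v-1)+o(\eps),
\end{equation}
where from now on the $x_v$ are independent $N(-\sigma_v,\sigma_v^2)$ variables, with joint density $p$.

\emph{Step 2: a cancellation.} We have $\varphi'(r-1)=\varphi(r-1)-r\varphi(r-1)$. The density of $x_v$ at $-R_v$ is $\varphi(R_v/\sigma_v-1)/\sigma_v$. Therefore
\[
-E\Bigl[\frac{R_v}{\sigma_v}\varphi\Bigl(\frac{R_v}{\sigma_v}-1\Bigr)\Bigr]=\int_{\{x_v+R_v=0\}}x_v\,p(x)\prod_{v'\ne v}dx_{v'} .
\]
Up to null sets, the domain is the disjoint union of the pieces $\Pi_{ii'}=\{s_i=s_{i'}=\max_ls_l\}$ with $i<v\le i'$. The piece $\Pi_{ii'}$ lies in the hyperplane $\sum_{i<v\le i'}x_v=0$. On it the measure $\prod_{v'\ne v}dx_{v'}$ equals surface measure divided by $\sqrt{i'-i}$, for every $v\in(i,i']$. When we sum over $v$, the integrand on $\Pi_{ii'}$ becomes $p(x)\sum_{i<v\le i'}x_v=0$. So the sum in \eqref{diff} equals
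\begin{equation}\label{pos}
\sum_vE\varphi(R_v/\sigma_v-1).
\end{equation}

\emph{Step 3: the sum is of order $m$ at least.} Let $\chi_v=\sigma_v^{-1}\sum|x_{v'}|$, where the sum is over the inner nodes of the subtree rooted at $v$. Suppose that the maximizing leaf belongs to this subtree. So do the leaves $v-1$ and $v$, and hence
\[
|x_v+R_v|=\bigl|\max_{i\ge v}s_i-\max_{i<v}s_i\bigr|\le\sigma_v\chi_v,\qquad\text{so that}\qquad|R_v|\le2\sigma_v\chi_v .
\]
For a fixed leaf, the sum of $\chi_v$ over its $m$ ancestors has the form $\sum_vc_v|x_v|/\sigma_v$. Here $0\le c_v\le C$ and $\sum_vc_v\le Cm$, because a node has $2^l$ descendants $l$ levels below it, each of relative scale $O(4^{-l})$. By independence, the exponential of this sum has mean at most $e^{Cm}$. A union bound shows that, with probability at least $1/2$, the sum is at most $C'm$ for all $2^m$ leaves. In that case at least $m/2$ ancestors of the maximizing leaf have $|R_v|\le4C'\sigma_v$. Thus \eqref{pos} is at least $cm$, and
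\[
|EM_n-EM_n^0|\ge cL\eps .
\]

\emph{Step 4: from means to bands.} Let $[x]_K=\max(-K,\min(x,K))$. Both maxima are bounded in $L_2$, and they can be coupled within $CL\eps$ in $L_2$. By the Cauchy--Schwarz and Chebyshev inequalities, truncating both at $\pm K$ changes the difference of their means by at most $CL\eps/K$. Fix $K$ so large that $|E[M_n]_K-E[M_n^0]_K|\ge cL\eps$ still holds.

Let $\tilde M_n$ be $M_n$ with $W_n(k_i)$ replaced by
\[
\frac{k_ip_B(w)}{nq'(\pi(w))(Pf_w^2)^{1/2}}\,\sC_n(k_i/n,w).
\]
We apply \eqref{lin} to the single window $w$, for which $E\Xi^2\le C$. It gives $|E[\tilde M_n]_K-E[M_n]_K|\le C\eps$. The event $\{\tilde M_n\le x\}$ says that $\sC_n$ lies in a band, and $\sC$ lies in the same band with probability $P(M_n^0\le x)$. Hence
\[
cL\eps-C\eps\le\int_{-K}^K\bigl|P(\tilde M_n\le x)-P(M^0_n\le x)\bigr|\,dx\le2K\Delta_n.\qedhere
\]
\end{proof}

\subsection{Estimated covariance and coverage}

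\begin{proof}[Proof of Theorem~\ref{plugin}]
Condition on a sample for which (F3) holds. Then $\hat\pi_n$ and the empirical window masses are uniformly within $C\eps\sqrt L$ of their population values. Represent $\hat\sC$ by white noise with control measure $dt\otimes P_n$, and replace these two estimates by their population values. By (F1) and (F2) this changes the process by at most $CL\eps$, with conditional probability at least $1-C/n$. The proof of Lemma~\ref{reduction} now applies. It leaves us to compare $EF(\sqrt2G)$ with $EF(\hat G)$, where $\hat G$ is centered Gaussian with covariance
\[
2\langle f_\tau,f_{\tau'}\rangle+\eps\,d_{\tau\tau'},\qquad d_{\tau\tau'}=\frac{2(k\wedge k')}n\,\mathbb G_n(f_wf_{w'}).
\]
By Hoeffding's inequality we may assume that $|\mathbb G_n(f_wf_{w'})|\le C\sqrt L$ on $\cW_0^2$. Then
\[
\Bigl|d_{\tau\tau'}-d_{\tau\tau}\frac{\langle f_\tau,f_{\tau'}\rangle}{\|f_\tau\|^2}\Bigr|\le\gamma(\tau,\tau'):=\max_{w''\in\cW_0}\bigl|\mathbb G_n((f_{w'}-f_w)f_{w''})\bigr|+C\sqrt L\,\rho(\tau,\tau').
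\]

The function $\gamma$ satisfies \eqref{good} with probability at least $1-C/n$. The first part is Bernstein's inequality. For the second part use \eqref{mean} and \eqref{norm} with $\mathbb G_n$ in place of $G_1$, and with $\bigcup\{w\sd w':\rho(\tau,\tau')\le2^{-j}\}$ in place of $D_j^*$. This set has probability at most $C2^{-j}$, so \eqref{mean} follows from (F1) and Hoeffding's inequality. The functions in \eqref{norm} again have variance at most $C$, and they are bounded by $C2^{J/2}\le C\sqrt{n/L}$. Talagrand's inequality with $x=CL$ then gives the bound $C\sqrt L$.

Fix such a sample, and put $X=\sqrt{1-s}\,\hat G+\sqrt{2s}\,G$ and $\phi(s)=EF(X)$. The vector $X$ is spread by Lemma~\ref{spread} and (F1), and $2\phi'(s)=-\eps\sum d_{\tau\tau'}E\partial_{\tau\tau'}F(X)$. Integrate the part $d_{\tau\tau}\langle f_\tau,f_{\tau'}\rangle/\|f_\tau\|^2$ by parts in $G$, and use \eqref{D1} and \eqref{D2}. This gives
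\[
|\phi'(s)|\le C\eps\sqrt{L/s}\;\beta E\bigl[\|G\|_\infty\Upsilon(X)\bigr]+C\eps\,\cT_X(\gamma).
\]
By \eqref{trunc} and Lemma~\ref{ties}, the right side is at most $C\eps L^{5/2}s^{-1/2}$ in general, and at most $C\eps Ls^{-1/2}$ under (A3). Integrate over $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coverage}]
Let $\sigma^2(t,w)=\zeta(w,w)/t$, which is bounded away from $0$ and $\infty$. By Lemma~\ref{reduction}, the distribution function $F_0$ of $\sup_I|\sC|/\sigma$ is Lipschitz. With probability at least $1-C/n$ we have $\sup|\hat\sigma/\sigma-1|\le C\eps\sqrt L$ and $\sup|\sC_n|\le C\sqrt L$, and conditionally the same bound holds for $\hat\sC$. So replacing $\hat\sigma$ by $\sigma$ changes the studentized suprema by at most $CL\eps$.

By Theorem~\ref{upper}, the distribution function of $\sup_I|\sC_n|/\hat\sigma$ is therefore within $C\delta_n$ of $F_0$. By Theorem~\ref{plugin}, with probability at least $1-C/n$ the value $\hat q_\alpha$ lies between the quantiles of $F_0$ at the levels $1-\alpha\pm C\delta_n$, read as $\pm\infty$ for levels outside $(0,1)$. The claim follows.
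\end{proof}

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Lemma~\ref{capacity}]
Let $r=\max_jP_Z(w\sd w_j)$. It suffices to treat $r$ below a fixed constant.

(i) If $r<p_0$, every $w_j$ meets $w$. Then $w\sd w_j$ consists of at most four pieces: the parts of $w_j$ to the left and to the right of $w$, and the parts of $w$ to the left and to the right of $w_j$. The pieces of each kind are nested as $j$ varies. So the union has mass at most $4r$.

(ii) Let $w,w'$ have centers $z,z'$ and radii $h\le h'$, and put $\delta=\|z-z'\|+h'-h$. The volume of $w'\setminus w$ is at least $c(h'-h)$. It is also at least the volume of $(w+z'-z)\setminus w$, which is at least $c\min(1,\|z-z'\|)$. Hence $P_Z(w\sd w')\le r$ implies $\delta\le Cr$ for small $r$. All sets $w\sd w_j$ thus lie within distance $Cr$ of the boundary of $w$, and this shell has mass at most $C'r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{edge}]
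Let $\lambda=k^{-1/8}$ and $\psi(x)=E(x+r+\lambda N)_+$. The function $\psi(x)-(x+r)_+$ has total variation at most $\lambda$. By the Berry--Esseen theorem, replacing $(x+r)_+$ with $\psi$ changes the left side by $O(\lambda k^{-1/2})$. Since $\|\psi^{(4)}\|_\infty\le C\lambda^{-3}$, Lindeberg's replacement argument gives
\[
E\psi(N_k)-E\psi(N)=\frac{\mu_3}{6k^{3/2}}\sum_{i\le k}E\psi'''(N_{ki})+O(\lambda^{-3}k^{-1}),
\]
where $N_{ki}$ is the partly Gaussian sum with the $i$th term omitted. Its Wasserstein distance from $N$ is $O(k^{-1/2})$, so replacing it by $N$ adds an error of the same order $\lambda^{-3}k^{-1}$. Finally, $E\psi'''(N)$ is the derivative at $r$ of the $N(0,1+\lambda^2)$ density, which is $\varphi'(r)+O(\lambda^2)$.
\end{proof}

\end{document}
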